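\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\bf Sharp Cross-Correlation Bounds for Multivariate Powered Exponential
Covariance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the powered exponential covariance model with any number of components,
in any dimension and with distinct smoothness parameters. Suppose that the
smoothness parameters are ultrametric, for instance that each cross parameter is
the larger of the two marginal ones, and that the scales align the peaks of the
radial spectra on a logarithmic axis. Then the model is valid if and only if a
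single matrix is positive semidefinite. When the cross smoothness is at least as
large as both marginal ones, this determines the maximal colocated correlation
over all choices of scales, and the maxima for all pairs of components are
attained simultaneously. For correlated components of a model valid in every
dimension, with smoothness parameters in $(0,2)$, the restriction on the cross
smoothness is forced. For arbitrary marginal scales and marginal smoothness
parameters in $(0,2)$ we construct valid models in closed form, both for the
powered exponential and for the generalized Cauchy family. We also show that a
real analytic parameter rule which gives valid powered exponential models for
every number of components must have constant smoothness. The exact bounds rest
on a new pointwise ordering of stable densities with different indices.
\end{abstract}

\noindent{\it Keywords:} cross-covariance function; generalized Cauchy model;
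multivariate geostatistics; P\'olya frequency function; stable distribution.

\section{Introduction}

Variables observed over the same region are often strongly correlated although
they differ in roughness and in range. A joint model should keep these marginal
differences and give up as little correlation as possible. A standard approach
takes all marginal and cross-covariance functions of an $m$-variate isotropic
random field from one parametric family,
\begin{equation}\label{eq:class}
 C_{ij}(r)=\sigma_i\sigma_j\rho_{ij}\,\psi_{ij}(r),\qquad r\ge0,\quad i,j=1,\dots,m .
\end{equation}
Here $\sigma_i>0$, $\rho_{ii}=1$, and all parameter matrices are real and
symmetric. We call \eqref{eq:class} \emph{valid in $\R^n$} if
$[C_{ij}(\|\mathbf h\|)]$ is a covariance function on $\R^n$, and \emph{valid in
$\R^\infty$} if this holds for every $n\in\N$.

For the Mat\'ern family there are validity conditions for every $m$ and $n$ that
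allow distinct smoothness parameters \cite{GKS,AGS,EPW}. The same is true of the
confluent hypergeometric family \cite{YB}. In both cases the smoothness parameter
enters an explicit mixing density as an exponent. Mixture constructions
\cite{Sch,PZ,BAP,DS} also give multivariate powered exponential and Cauchy models,
but, as far as we know, only with a common smoothness parameter.

Genton and Kleiber \cite{GK} asked for the valid parameter set of the
multivariate powered exponential model,
\begin{equation}\label{eq:pe}
 \psi_{ij}(r)=\exp\bigl(-(s_{ij}r)^{\alpha_{ij}}\bigr),\qquad s_{ij}>0,\quad
 \alpha_{ij}\in(0,2].
\end{equation}
The closest earlier result is due to Moreva and Schlather \cite{MS}. From a
criterion of P\'olya type they derive a sufficient bound on $\rho_{12}^2$ for
$m=2$, $n\in\{1,3\}$ and $\alpha_{11},\alpha_{22}\le1$. Their bound can be
positive only if $\alpha_{12}\ge\max\{\alpha_{11},\alpha_{22}\}$. They treat the
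generalized Cauchy model under the same restrictions on $m$, $n$ and
$\alpha_{ii}$.

We remove these three restrictions and obtain exact answers for \eqref{eq:pe}.
For $\alpha_{12}\ge\max\{\alpha_{11},\alpha_{22}\}$ we find the largest value of
$\rho_{12}^2$ that any choice of scales permits. It is
$M_n(\alpha_{11})M_n(\alpha_{22})/M_n(\alpha_{12})^2$, where $M_n(\alpha)$ is the
peak height of the radial spectrum of $\exp(-r^\alpha)$ on a logarithmic
frequency axis. Adding further components costs nothing, since one $m$-variate
model attains the optimum for all pairs. For $n=\infty$ and smoothness parameters
below $2$, this settles completely which
$(\alpha_{11},\alpha_{12},\alpha_{22},\rho_{12})$ occur in a valid model. We do
not describe the whole parameter set. Cross smoothness below the larger marginal
smoothness is not treated in a fixed finite dimension, and for prescribed scales
our conditions are exact only in the settings of Theorems~\ref{th:exact}
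and~\ref{th:moment}.

The difficulty is that the spectral densities in \eqref{eq:pe} are stable
densities, which have no closed form and must be compared pointwise across
indices. Stochastic and convex orderings of powers of positive stable variables
are known \cite{SimF}, but these do not bound ratios of densities. We prove the
required ordering by counting sign changes. The count uses the factorization into
a P\'olya frequency function and a completely monotone function that Simon
\cite{SimB} and Kwa\'snicki \cite{Kw} developed for the bell shape of stable laws.

Section~\ref{sec:models} states the results and Section~\ref{sec:ex} gives two
examples. The results on stable densities are proven in
Appendix~\ref{app:stable} and those on covariance functions in
Appendix~\ref{app:pd}.

\section{Multivariate models with distinct smoothness}\label{sec:models}

Let $T_\alpha$, $\alpha\in(0,2]$, be the positive stable variable with
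$\E\exp(-r^2T_\alpha)=\exp(-r^\alpha)$, so that $T_2=1$. For $n\in\N$ and
$\alpha\in I_n=(0,2]$, let $h_{n,\alpha}$ be the density of
$\log(2\chi_n^2T_\alpha)$, where the chi-squared variable is independent of
$T_\alpha$. In terms of the spectral density $f_{n,\alpha}$ of $\exp(-r^\alpha)$
in $\R^n$,
\[
 h_{n,\alpha}(2\log u)=\frac{\pi^{n/2}}{\Gamma(n/2)}\,u^nf_{n,\alpha}(u),\qquad u>0 .
\]
For $\alpha\in I_\infty=(0,2)$, let $h_{\infty,\alpha}$ be the density of
$\log T_\alpha$. Our first result says that these curves are nested once their
peaks are made to coincide.

\begin{theorem}\label{th:nest}
Let $n\in\N\cup\{\infty\}$. For $\alpha\in I_n$ the density $h_{n,\alpha}$ attains
its maximum $M_n(\alpha)$ at a unique point $\mu_n(\alpha)$, and $M_n$ is
nondecreasing. For every $x\in\R$,
\[
 H_{n,\alpha}(x)=h_{n,\alpha}\bigl(\mu_n(\alpha)+x\bigr)\big/M_n(\alpha)
\]
is a nonincreasing function of $\alpha\in I_n$.
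\end{theorem}

We call $[\alpha_{ij}]$ \emph{ultrametric} if
\[
 \alpha_{ij}\le\max\{\alpha_{ik},\alpha_{kj}\}\qquad\text{for all }i,j,k,
 \text{ not necessarily distinct.}
\]
For $m=2$ this means $\alpha_{12}\ge\max\{\alpha_{11},\alpha_{22}\}$. For any $m$
and any marginal values, the choice $\alpha_{ij}=\max\{\alpha_{ii},\alpha_{jj}\}$
is ultrametric. A rule of this kind is used for support radii in \cite{DPB}.

\subsection{Powered exponential model: maximal correlations}

\begin{theorem}\label{th:exact}
Let $m\in\N$ and $n\in\N\cup\{\infty\}$. Let $[\alpha_{ij}]$ be ultrametric with
entries in $I_n$, and let $s_{ij}=s\exp(-\mu_n(\alpha_{ij})/2)$ for some $s>0$.
Then the model \eqref{eq:class}, \eqref{eq:pe} is valid in $\R^n$ if and only if
\[
 \bigl[\rho_{ij}M_n(\alpha_{ij})\bigr]_{i,j=1}^m
\]
is positive semidefinite.
\end{theorem}

For two components no other choice of scales does better.

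\begin{corollary}\label{cor:biv}
Let $m=2$, $n\in\N\cup\{\infty\}$ and $\alpha_{11},\alpha_{12},\alpha_{22}\in I_n$.
\begin{itemize}
\item[(i)] If $\alpha_{12}\ge\max\{\alpha_{11},\alpha_{22}\}$, there are scales
$s_{11},s_{12},s_{22}$ for which the model is valid in $\R^n$ if and only if
\begin{equation}\label{eq:sharp}
 \rho_{12}^2\le\frac{M_n(\alpha_{11})M_n(\alpha_{22})}{M_n(\alpha_{12})^2}.
\end{equation}
\item[(ii)] If $\alpha_{12}<\max\{\alpha_{11},\alpha_{22}\}$ and $n=\infty$, the
model is valid only for $\rho_{12}=0$, whatever the scales.
\end{itemize}
\end{corollary}

\begin{corollary}\label{cor:sim}
Let $n\in\N\cup\{\infty\}$ and fix $\alpha_{11}\le\dots\le\alpha_{mm}$ in $I_n$.
Consider the models valid in $\R^n$ with these marginal smoothness parameters,
arbitrary scales and $\alpha_{ij}\in I_n$. If $n<\infty$, require also
$\alpha_{ij}\ge\max\{\alpha_{ii},\alpha_{jj}\}$. All these models satisfy
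\[
 \rho_{ij}^2\le M_n(\alpha_{ii})/M_n(\alpha_{jj}),\qquad i<j,
\]
and one of them attains equality for all pairs at once.
\end{corollary}

\subsection{Powered exponential model: prescribed marginals}

In applications the marginal scales are dictated by the data, and elementary
formulas are convenient. We define the auxiliary functions
\[
 a(\alpha)=\frac\alpha2\Bigl(1-\frac\alpha2\Bigr)^{(2-\alpha)/\alpha},\qquad
 w(\alpha)=\frac{(2-\alpha)^{3/2}}{\alpha},\qquad 0<\alpha<2,
\]
and put $\ell_{ij}=1/(a(\alpha_{ij})s_{ij}^2)$. Recall that a symmetric matrix
$[\ell_{ij}]$ is conditionally negative semidefinite if
$\sum c_ic_j\ell_{ij}\le0$ whenever $\sum c_i=0$.

\begin{theorem}\label{th:closed}
Let $m,n\in\N$. Let $[\alpha_{ij}]$ be ultrametric with entries in $(0,2)$, and let
$[\ell_{ij}]$ be conditionally negative semidefinite. The model \eqref{eq:class},
\eqref{eq:pe} is valid in $\R^n$ if $[\rho_{ij}\ell_{ij}^{n/2}/w(\alpha_{ij})]$ is
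positive semidefinite.

In particular, for arbitrary $\alpha_{ii}\in(0,2)$, arbitrary $s_{ii}>0$ and any
correlation matrix $[R_{ij}]$, a valid model is given by
\begin{equation}\label{eq:rule}
\begin{gathered}
 \alpha_{ij}=\max\{\alpha_{ii},\alpha_{jj}\},\qquad
 \ell_{ij}=\frac{\ell_{ii}+\ell_{jj}}2,\\
 \rho_{ij}=R_{ij}\,\frac{w(\alpha_{ij})}{\sqrt{w(\alpha_{ii})w(\alpha_{jj})}}
 \biggl(\frac{\sqrt{\ell_{ii}\ell_{jj}}}{\ell_{ij}}\biggr)^{n/2}.
\end{gathered}
\end{equation}
Both statements remain true with $(a,w)$ replaced by
$(\exp\mu_\infty,\,1/M_\infty)$.
\end{theorem}

The factor multiplying $R_{ij}$ does not depend on $m$, and it tends to one as the
two marginal models approach a common one. On a second region of the parameter
space, which also contains every choice of marginals, the exact condition is
available in closed form.

\begin{theorem}\label{th:moment}
Let $m,n\in\N$. Suppose that all $\alpha_{ij}$ with $i\ne j$ equal some
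$\alpha^*$ with $\max_k\alpha_{kk}\le\alpha^*\le2$, and that the matrix with entries
\[
 d_{ij}=\frac{\Gamma((n+2)/\alpha_{ij})}{\Gamma(n/\alpha_{ij})\,s_{ij}^2}
\]
is conditionally negative semidefinite. Then the model \eqref{eq:class},
\eqref{eq:pe} is valid in $\R^n$ if and only if
$[\rho_{ij}\Gamma(1+n/\alpha_{ij})s_{ij}^{-n}]$ is positive semidefinite.
\end{theorem}

For $m=2$ the hypotheses read $\alpha_{12}\ge\max\{\alpha_{11},\alpha_{22}\}$ and
$2d_{12}\ge d_{11}+d_{22}$. The Gaussian case and the first of the exponential
cases in \cite[Corollaries 1 and 2]{MS} are special cases.

In the parsimonious Mat\'ern model \cite{GKS} the cross parameters are real
analytic functions of the marginal ones, whereas \eqref{eq:rule} contains a
maximum. Some failure of analyticity is unavoidable.

\begin{theorem}\label{th:analytic}
Let $\Omega\subset\R^k$ be open and connected. Let $\rho,s,\alpha$ be symmetric
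real analytic functions on $\Omega\times\Omega$ with $\rho(\omega,\omega)=1$, $s>0$
and $0<\alpha\le2$. Suppose that for all $m\in\N$ and
$\omega_1,\dots,\omega_m\in\Omega$ the model \eqref{eq:class}, \eqref{eq:pe} with
\[
 \rho_{ij}=\rho(\omega_i,\omega_j),\qquad s_{ij}=s(\omega_i,\omega_j),\qquad
 \alpha_{ij}=\alpha(\omega_i,\omega_j)
\]
is valid in $\R$. Then $\alpha$ is constant.
\end{theorem}

\subsection{Generalized Cauchy model}

The generalized Cauchy family \cite{GS} has an additional long range parameter,
\begin{equation}\label{eq:cauchy}
 \psi_{ij}(r)=\bigl(1+(s_{ij}r)^{\alpha_{ij}}\bigr)^{-\beta_{ij}/\alpha_{ij}},
 \qquad\beta_{ij}>0 .
\end{equation}
Put $\tilde w(\alpha,\beta)=w(\alpha)\Gamma(\beta/\alpha)\alpha^{-1-1/e}$.

\begin{theorem}\label{th:cauchy}
Let $m,n\in\N$. Let $[\alpha_{ij}]$ be ultrametric with entries in $(0,2)$, let
$[\ell_{ij}]$ be conditionally negative semidefinite, and let
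$\beta_{ij}=(\beta_{ii}+\beta_{jj})/2$. The model \eqref{eq:class},
\eqref{eq:cauchy} is valid in $\R^n$ if
$[\rho_{ij}\ell_{ij}^{n/2}/\tilde w(\alpha_{ij},\beta_{ij})]$ is positive
semidefinite. In particular, \eqref{eq:rule} with $\tilde w$ in place of $w$ gives
a valid model for arbitrary $\alpha_{ii}\in(0,2)$, $\beta_{ii}>0$ and $s_{ii}>0$.
\end{theorem}

This condition is only sufficient. It does not contain the bivariate Cauchy
result of \cite{MS}, which also admits $\alpha_{12}$ between the mean and the
maximum of the marginal values.

\begin{remark}\label{rem:ns}
Let $\alpha(\mathbf x)\in(0,2)$, $\beta(\mathbf x)>0$ and positive definite
matrices $\Sigma(\mathbf x)$ depend arbitrarily on $\mathbf x\in\R^n$. For a pair
$\mathbf x,\mathbf y$, let $\alpha$ be the maximum and $\beta,\Sigma$ the averages
of the two values, and let
$Q=(\mathbf x-\mathbf y)^T\Sigma^{-1}(\mathbf x-\mathbf y)/a(\alpha)$. Then
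\[
 \frac{w(\alpha)}{\sqrt{\det\Sigma}}\exp(-Q^{\alpha/2})\qquad\text{and}\qquad
 \frac{\tilde w(\alpha,\beta)}{\sqrt{\det\Sigma}}\,(1+Q^{\alpha/2})^{-\beta/\alpha}
\]
are nonstationary covariance functions on $\R^n$.
\end{remark}

A nonstationary Cauchy kernel with varying shape was sought in \cite{PMC}. Note
that the maximum adds a term of order $|\alpha(\mathbf x)-\alpha(\mathbf y)|$ to
the variogram, which can dominate at small lags where $\alpha(\cdot)$ varies and
exceeds one.

\section{Examples}\label{sec:ex}

Consider an exponential and a Gaussian component in the plane, with a Gaussian
cross-covariance function. Here $h_{2,1}(2\log u)=\frac12u^2(1+u^2)^{-3/2}$ and
$h_{2,2}(2\log u)=\frac14u^2e^{-u^2/4}$, so $M_2(1)=27^{-1/2}$ and
$M_2(2)=e^{-1}$. By Corollary~\ref{cor:biv} the largest possible correlation is
$(e/\sqrt{27})^{1/2}\approx0.723$. It is attained for
$s_{11}=\sqrt2\,s_{12}=\sqrt2\,s_{22}$.

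For copper and zinc in the Swiss Jura, the separate univariate fits reported in
\cite{MS} are $\alpha_{11}=0.77$, $1/s_{11}=94.8$ and $\alpha_{22}=0.90$,
$1/s_{22}=188.6$, and the empirical correlation is $0.62$. In the joint fit the
smoothness estimates move to $0.74$ and $0.77$, which \cite{MS} tentatively
attribute to their validity condition. For $n=2$, the rule \eqref{eq:rule} keeps
both univariate fits, sets $\alpha_{12}=0.90$ and $1/s_{12}\approx152.6$, and
allows every $|\rho_{12}|\le0.72$. We have not refitted the data.

\appendix

\section{Comparison of stable densities}\label{app:stable}

Unless stated otherwise, $0<\alpha<2$. We write
\[
 \nu=\alpha/2,\qquad\tau=1-\nu,\qquad p=1/\nu,\qquad q=p-1 .
\]
Random variables appearing in the same formula are independent. We use three
classical facts, see \cite{SimF}.

First, comparing Laplace transforms gives
\begin{equation}\label{eq:sub}
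 T_\alpha\overset{d}{=}T_{\alpha'}\,T_{2\alpha/\alpha'}^{2/\alpha'},\qquad
 0<\alpha\le\alpha'\le2 .
\end{equation}

Second, $\E T_\alpha^z=\Gamma(1-z/\nu)/\Gamma(1-z)$ for $\operatorname{Re}z<\nu$.
Hence
\begin{equation}\label{eq:mellin}
 \int e^{zx}h_{n,\alpha}(x)\,dx=\frac{\Gamma(1-z/\nu)}{\Gamma(1-z)}\,e_n(z),
 \qquad-\tfrac12<\operatorname{Re}z<\nu,
\end{equation}
where $e_\infty=1$ and $e_n(z)=4^z\Gamma(n/2+z)/\Gamma(n/2)$. By Stirling's formula
the right-hand side and its derivatives in $z$ and $\nu$ decay exponentially on
vertical lines, locally uniformly in $(\nu,\operatorname{Re}z)$. Thus
$h=h_{n,\alpha}$ is smooth in $(\nu,x)$. For $0\le z<\nu$ the products of $e^{zx}$
with $h$, $h'$ and $\partial_\nu h$ are Schwartz functions of $x$, and
\eqref{eq:mellin} may be differentiated under the integral.

Third, Kanter's representation \cite{Kan} states that
\begin{equation}\label{eq:kanter}
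 \log T_\alpha\overset{d}{=}\log a(\alpha)+S(U)-q\log E,\qquad
 S(u)=pL(u)-L(\nu u)-qL(\tau u).
\end{equation}
Here $U$ is uniform on $(0,1)$, $E$ is standard exponential and
$L(u)=\log(\pi u/\sin\pi u)$. The product formula for the sine gives
\[
 S(u)=\sum_{j=2,4,\dots}c_ju^j,\qquad c_j=\frac{2\zeta(j)}{j}A_j,\qquad
 A_j=p-\nu^j-q\tau^j=G_j(\tau)-\nu^j,
\]
where $G_j(\tau)=1+\tau+\dots+\tau^j$. The $A_j$ increase with $j$, and $A_2=3\tau$.
So $S$ is convex and increases from $0$ to $\infty$ on $(0,1)$. With
$\gamma(z)=\exp(z-e^z)$, equation \eqref{eq:kanter} becomes
\begin{equation}\label{eq:J}
 J(p,x):=q\,h_{\infty,\alpha}\bigl(x+\log a(\alpha)\bigr)
 =\int_0^1\gamma\Bigl(\frac{S(u)-x}{q}\Bigr)\,du .
\end{equation}

\begin{lemma}\label{lem:explicit}
For $n\in\N\cup\{\infty\}$ and $x\in\R$, the function
$\alpha\mapsto w(\alpha)h_{n,\alpha}(x+\log a(\alpha))$ is nonincreasing on $(0,2)$.
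\end{lemma}

\begin{proof}
Since $h_{n,\alpha}=h_{\infty,\alpha}*h_{n,2}$, it suffices to treat $n=\infty$. A
dot denotes $\partial_p$, so that $\dot\tau=\nu^2$. Put
\[
 t_j=\frac{\dot A_j}{jA_j}=\nu^2\biggl(\frac{\nu^{j-1}}{A_j}
 +\frac{G_j'(\tau)}{jG_j(\tau)}\cdot\frac1{1-\nu^j/G_j(\tau)}\biggr)>0 .
\]
We claim that $t_j$ is nonincreasing in $j$. This is clear for the first summand
and for the last factor. With $\tau=e^{-\varepsilon}$ and the convex function
$B(y)=y/(e^y-1)$ we have
\[
 \tau G_j'(\tau)/G_j(\tau)=\bigl(B(\varepsilon)-B((j+1)\varepsilon)\bigr)/\varepsilon .
\]
The right-hand side is concave in $j$ and vanishes at $j=0$, so its quotient by
$j$ is nonincreasing. This proves the claim.

Let $V=\dot S/S'$. As $\dot S=\sum jt_jc_ju^j$, we have $0\le V\le t_2u$.
Symmetrizing in $j$ and $l$, we find
\begin{align*}
 u^2(\dot S'S'-\dot SS'')
 &=\sum_{j,l}jl\,c_jc_lu^{j+l}\,t_j(j-l+1)\\
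 &=\sum_{j,l}jl\,c_jc_lu^{j+l}\,\frac{(t_j-t_l)(j-l)+t_j+t_l}{2}
 \le t_2\,u^2S'^2 ,
\end{align*}
that is, $V'\le t_2$.

Now differentiate \eqref{eq:J}, writing $z=(S(u)-x)/q$. This is allowed because
$(1+|z|)\gamma'(z)$ is bounded and $\dot S/S\le\sup_j\dot A_j/A_2$ is locally
bounded in $p$. Since $-z\gamma'(z)=z(e^z-1)\gamma(z)\ge0$, integration by parts
gives
\[
 \dot J=\frac1q\int_0^1\gamma'(z)(\dot S-z)\,du
 \ge\int_0^1V\,\partial_u\bigl[\gamma(z)\bigr]\,du
 =-\int_0^1V'\gamma(z)\,du\ge-t_2J .
\]
The boundary terms vanish since $V(0+)=0$, $V$ is bounded and $S(1-)=\infty$.
Finally, $t_2=\frac12\partial_p\log\tau$. So $\tau^{1/2}J$ is nondecreasing in $p$,
and $\tau^{1/2}q=w(\alpha)/\sqrt2$.
\end{proof}

Unimodality of transformed stable variables is studied by way of
\eqref{eq:kanter} in \cite{SimU}. We need a nondegenerate form.

\begin{lemma}\label{lem:mode}
For $n\in\N\cup\{\infty\}$ the density $h=h_{n,\alpha}$ has exactly one critical
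point $\mu$, and $h''(\mu)<0$.
\end{lemma}

\begin{proof}
The variable $S(U)$ has a nonincreasing density on $(0,\infty)$. By Khintchine's
theorem, $S(U)\overset{d}{=}UY$ for some $Y>0$. Let $\varphi$ be the density of
$\log a(\alpha)-q\log E$, with $\log(2\chi_n^2)$ added if $n<\infty$. It is
positive, real analytic and log-concave, so $\varphi'/\varphi$ is strictly
decreasing. Its derivatives are bounded. From
$h'(x)=\E[(\varphi(x)-\varphi(x-Y))/Y]$ we get
\[
 h''(x)-\frac{\varphi'(x)}{\varphi(x)}h'(x)=\E\biggl[\frac{\varphi(x-Y)}{Y}
 \Bigl(\frac{\varphi'(x)}{\varphi(x)}-\frac{\varphi'(x-Y)}{\varphi(x-Y)}\Bigr)\biggr]<0 .
\]
Every critical point is therefore a nondegenerate local maximum, and so there is
only one.
\end{proof}

A function has at most $k$ sign changes if there are no $k+2$ points, in increasing
order, at which it takes nonzero values of alternating sign. This property passes
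to pointwise limits. By Schoenberg's variation diminishing theorem, a bounded
function keeps it under convolution with a P\'olya frequency function. The density
$h_{n,2}$ and the density of a convergent sum of independent exponential variables
are P\'olya frequency functions, see \cite{Kar} or \cite[Section~4]{Kw}.

\begin{lemma}\label{lem:sign}
Let $n\in\N\cup\{\infty\}$, $h=h_{n,\alpha}$, $b\in\R$ and
$0\le\kappa\le(1+\nu/2)/(1-\nu)$. Then
\begin{equation}\label{eq:D}
 D=\kappa h-\nu\,\partial_\nu h+(b/\nu)h'
\end{equation}
has at most two sign changes.
\end{lemma}

\begin{proof}
Convolution with $h_{n,2}$ reduces the claim to $n=\infty$. The function
$d(t)=D(\log t)/t$, $t>0$, then has the Laplace transform
\[
 F(\lambda)=P(\lambda^\nu)\exp(-\lambda^\nu),\qquad P(y)=\kappa+y(\log y+b),
\]
which is holomorphic in $\mathbb C\setminus(-\infty,0]$.

\emph{Step 1: boundary values and zeros of $F$.} Let $\theta=\pi\nu$. The point
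$\lambda=-t+i0$ corresponds to $y=ve^{i\theta}$ with $v=t^\nu$. We have
$e^{-i\theta}P(ve^{i\theta})=\xi(v)+i\eta(v)$, where
\[
 \xi(v)=v(\log v+b)+\kappa\cos\theta,\qquad\eta(v)=\theta(v-v_0),\qquad
 v_0=\kappa\sin\theta/\theta .
\]
As $D$ is continuous in $(\kappa,b)$, we may assume $\kappa>0$ and $\xi(v_0)\ne0$.
Let $\Theta(v)$ be the continuous argument of $\xi+i\eta$ with $\Theta(0)=-\theta$.
The curve $\xi+i\eta$ meets the real axis only at $v_0$, and $\xi/\eta\to+\infty$
as $v\to\infty$. Thus $\Theta(\infty)=-2\pi$ if $\xi(v_0)<0$, and $\Theta(\infty)=0$
if $\xi(v_0)>0$. By the argument principle, the number of zeros of $P$ in the
sector $|\arg y|<\theta$ is
\[
 \frac{2\theta-2(\Theta(\infty)+\theta)}{2\pi}=-\frac{\Theta(\infty)}{\pi}.
\]
So $F$ has two zeros, counted with multiplicity, if $\xi(v_0)<0$, and none if
$\xi(v_0)>0$.

The continuous argument of $F(-t+i0)$ is $-\pi\phi(t)$, where
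$\pi\phi(t)=v\sin\theta-\Theta(v)-\theta$. With $N=\xi\eta'-\eta\xi'$ we have
\[
 \pi\frac{d\phi}{dv}=-\frac{K}{\xi^2+\eta^2},\qquad K=N-(\xi^2+\eta^2)\sin\theta .
\]
Since $N'=-\eta/v$, we have $N\le N(v_0)=\theta\xi(v_0)$, and $N\to-\infty$ at $0$
and at $\infty$. In particular, $\phi$ is increasing if $\xi(v_0)<0$.

\emph{Step 2: if $\xi(v_0)>0$, then $\phi$ increases except on at most one
bounded interval, on which it falls by less than one.} The function $\xi$ is
convex, so $\xi(v)>\xi'(v_0)\eta(v)/\theta$ for all $v$. The curve thus lies in an
open half-plane bounded by a line through the origin, and any two values of
$\Theta$ differ by less than $\pi$. This bounds the fall of $\phi$.

It remains to show that $\{K>0\}$ is an interval or empty, and we prove that $K$ is
strictly concave. Put $l=\log v+b+1$ and $c=\theta\cot\theta<1$, so that
$\kappa\cos\theta=cv_0$. Differentiation gives
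\begin{equation}\label{eq:K}
 -\frac{K''}{\sin\theta}=\frac\kappa{v^2}+\frac{2\kappa\cos\theta}{v}
 +2(l^2+l-1+\theta^2),
\end{equation}
and the assumption $\xi(v_0)>0$ means
\begin{equation}\label{eq:l}
 l>1-c+\log(v/v_0).
\end{equation}
The right-hand side of \eqref{eq:K} is positive in each of three cases.
\begin{itemize}
\item Let $\theta\le\pi/2$. Then $c\ge\cos\theta\ge0$, so
$0<1-c\le\min\{1,\theta^2/2\}$. By \eqref{eq:l}, $v_0/v>e^{-l}\ge1-l$. Hence
\[
 l^2+l-1+cv_0/v\ge l^2+(1-c)(l-1)\ge-\tfrac54(1-c)>-\theta^2 .
\]
\item Let $\theta>\pi/2$ and $v\le1/2$. The sum of the first two terms in
\eqref{eq:K} is nonnegative, and $l^2+l-1\ge-5/4>-\theta^2$.
\item Let $\theta>\pi/2$ and $v>1/2$. From $\sin\theta\le\pi(1-\nu)$ and the bound
on $\kappa$ we get $v_0\le1/\nu+1/2<5/2$. As $c<0$, \eqref{eq:l} gives
$l>1+|c|-\log5>|c|-1$. The sum of the first two terms in \eqref{eq:K} is at least
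$-\kappa\cos^2\theta\ge-|c|v_0\ge-\frac52|c|$. Also
$2(l^2+l)\ge\frac52l-\frac1{32}$. So \eqref{eq:K} exceeds
$\frac{\pi^2}2-\frac92-\frac1{32}>0$.
\end{itemize}

\emph{Step 3: factorization.} Let $R_0$ be the polynomial with $R_0(0)=1$ and the
same zeros as $F$. It is real, has degree $0$ or $2$, and is positive on
$(-\infty,0]$. The function $\Lambda=\log(F/(\kappa R_0))$ is holomorphic in the
slit plane, real on $(0,\infty)$, and continuous up to both sides of the slit,
with $\operatorname{Im}\Lambda(-t+i0)=-\pi\phi(t)$. It is
$O(|\lambda|^{\nu}|\log|\lambda||)$ at $0$ and $O(|\lambda|^\nu)$ at $\infty$.
Cauchy's formula for $\Lambda(\lambda)/\lambda$ on a keyhole contour gives
\begin{equation}\label{eq:exp}
 F(\lambda)=\kappa R_0(\lambda)\exp\Bigl(-\int_0^\infty
 \frac{\lambda\,\phi(t)}{t(t+\lambda)}\,dt\Bigr).
\end{equation}
By Steps 1 and 2, $\phi$ crosses an integer downwards at most once, and only if
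$R_0=1$. If this happens at $t_*$, put $\tilde\phi=\phi+\mathbf 1_{(t_*,\infty)}$ and
$R(\lambda)=1+\lambda/t_*$. Otherwise put $\tilde\phi=\phi$ and $R=R_0$. Then
\eqref{eq:exp} holds with $(R,\tilde\phi)$ in place of $(R_0,\phi)$.

Apart from at most two points, the integer part of $\tilde\phi$ is nondecreasing
and starts at $0$. It therefore equals $\sum_{k\ge1}\mathbf 1_{(t_k,\infty)}$ almost
everywhere, with $t_k>0$. Since $\pi\phi(t)\sim t^\nu\sin\theta$, the sequence $(t_k)$
is infinite and $\sum1/t_k<\infty$. Separating integer and fractional parts as in
\cite{SimB,Kw}, we obtain
\[
 F(\lambda)=\kappa R(\lambda)Q(\lambda)\prod_{k\ge1}\frac1{1+\lambda/t_k},\qquad
 Q(\lambda)=\exp\Bigl(-\int_0^\infty
 \frac{\lambda\,(\tilde\phi-\lfloor\tilde\phi\rfloor)(t)}{t(t+\lambda)}\,dt\Bigr).
\]
The infinite product is the Laplace transform of a P\'olya frequency function $g$,
which is smooth on $\R$ with bounded derivatives. The function $Q$ is positive on
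$(0,\infty)$ and has argument in $[-\pi,0]$ on the upper half-plane. Hence it is a
Stieltjes function \cite[Chapter~7]{SSV}. As $Q(0+)=1$, we can write
$Q(\lambda)=\E(1+\lambda Y)^{-1}$ with a random variable $Y\ge0$. Uniqueness of
Laplace transforms yields
\[
 d(t)=\kappa\,\E\bigl[(R(\partial)g)(t-YE)\bigr].
\]

\emph{Step 4: counting.} If $Y$ is approximated in distribution, the last
expression converges pointwise. So we may assume that $Y$ takes finitely many
positive values $1/x_j$. Then
\[
 R(\lambda)Q(\lambda)=b_1\lambda+b_0+\sum_j\frac{\omega_jR(-x_j)}{\lambda+x_j},
 \qquad\omega_j>0,
\]
and $d/\kappa=b_1g'+b_0g+g*k$, where
$k(t)=\sum_j\omega_jR(-x_j)e^{-x_jt}\mathbf 1_{t>0}$.

If $\deg R\le1$, then $b_1=0$, and $k$ has at most one sign change by Descartes'
rule for exponential sums. So the measure $b_0\delta_0+k\,dt$ has at most two. If
$\deg R=2$, then $k\ge0$. Replacing $g'$ by a difference quotient shows that
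$d/\kappa$ is a pointwise limit of convolutions of $g$ with measures
$b'\delta_{-\varepsilon}+b''\delta_0+k\,dt$, which again have at most two sign
changes. In both cases we spread each atom over a short interval to its left,
apply the variation diminishing theorem and pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nest}]
Let first $\alpha<2$, and drop the indices. By Lemma~\ref{lem:mode} and the
implicit function theorem, $\mu$ and $M$ are smooth in $\nu$. By \eqref{eq:sub},
for $\alpha<\alpha'$ the density $h_{n,\alpha}$ is a convolution of $h_{n,\alpha'}$
with a probability measure, so $M$ is nondecreasing. Differentiation gives
\[
 -\nu\,\partial_\nu H(x)=D(\mu+x)/M,
\]
where $D$ is given by \eqref{eq:D} with $\kappa=\nu\,\partial_\nu\log M\ge0$ and
$b=-\nu^2\partial_\nu\mu$. We have to show that $D\ge0$.

Taking the supremum over $x$ in Lemma~\ref{lem:explicit} shows that $wM$ is
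nonincreasing. Thus $\kappa\le-\nu\,\partial_\nu\log w=(1+\nu/2)/(1-\nu)$, and by
Lemma~\ref{lem:sign} the function $D+\varepsilon h'$ has at most two sign changes
for every $\varepsilon\in\R$. Since $H(0)=1$ and $H'(0)=0$ for all $\nu$, we have
$D(\mu)=D'(\mu)=0$. Furthermore, \eqref{eq:mellin} gives
\[
 \int e^{zx}D(x)\,dx=\frac{e_n(z)}{\Gamma(1-z)}\Bigl[\Bigl(\kappa-\frac{bz}\nu\Bigr)
 \Gamma\Bigl(1-\frac z\nu\Bigr)-\frac z\nu\,\Gamma'\Bigl(1-\frac z\nu\Bigr)\Bigr]
 \longrightarrow+\infty
\]
as $z\uparrow\nu$. So $D$ takes positive values arbitrarily far to the right.

Suppose that $D(x_0)<0$. Choose $x_1>\max\{x_0,\mu\}$ with $D(x_1)>0$. For small
$\varepsilon\ne0$ the function $D+\varepsilon h'$ has the same signs as $D$ at $x_0$
and $x_1$, and it has a simple zero at $\mu$ with slope $\varepsilon h''(\mu)$. Take
$\varepsilon>0$ if $x_0<\mu$, and $\varepsilon<0$ if $x_0>\mu$. For small $\delta>0$
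its signs at the four points $x_0,\mu-\delta,\mu+\delta,x_1$, arranged in increasing
order, are then $-,+,-,+$. This is a contradiction, so $D\ge0$.

Finally, let $n<\infty$ and $\alpha\uparrow2$. Then $T_\alpha\to1$ in distribution,
so $h_{n,\alpha}\to h_{n,2}$ uniformly. The limit has a unique maximum and vanishes
at infinity. Hence $\mu$, $M$ and $H$ converge, and the assertions extend to
$\alpha=2$.
\end{proof}

\section{Conditions for positive definiteness}\label{app:pd}

For $n\in\N\cup\{\infty\}$ and $\alpha_{ij}\in I_n$, the model \eqref{eq:class},
\eqref{eq:pe} is valid in $\R^n$ if and only if
\begin{equation}\label{eq:spec}
 \bigl[\rho_{ij}\,h_{n,\alpha_{ij}}(x-2\log s_{ij})\bigr]\quad
 \text{is positive semidefinite for all }x\in\R .
\end{equation}
For $n<\infty$ this is Cram\'er's spectral criterion \cite{Cra}. For $n=\infty$ we
have $\psi_{ij}(r)=\int\exp(-e^xr^2)h_{\infty,\alpha_{ij}}(x-2\log s_{ij})\,dx$, so
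\eqref{eq:spec} is sufficient. Conversely, each function $\sum c_ic_jC_{ij}$ of a
valid model is a mixture of Gaussian covariance functions with a nonnegative
measure \cite{Schoen}, and the mixing measure is unique.

We use Schur's product theorem without further mention. We also use that
$[\exp(-t\ell_{ij})]$ is positive semidefinite for $t\ge0$ if $[\ell_{ij}]$ is
conditionally negative semidefinite.

\begin{lemma}\label{lem:ultra}
If $[\alpha_{ij}]$ is ultrametric and $g\ge0$ is nonincreasing, then
$[g(\alpha_{ij})]$ is positive semidefinite.
\end{lemma}

\begin{proof}
For $c>0$ the relation $g(\alpha_{ij})>c$ is symmetric and transitive. After a
permutation, its indicator matrix consists of diagonal blocks of ones and is zero
elsewhere. Integrating over $c$ gives $[g(\alpha_{ij})]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
The matrix in \eqref{eq:spec} is the entrywise product of
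$[\rho_{ij}M_n(\alpha_{ij})]$ and $[H_{n,\alpha_{ij}}(x-2\log s)]$. The second
matrix is positive semidefinite by Theorem~\ref{th:nest} and
Lemma~\ref{lem:ultra}, which gives sufficiency. At $x=2\log s$ all its entries
equal one, which gives necessity.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:biv} and \ref{cor:sim}]
For arbitrary scales, the determinant in \eqref{eq:spec} at
$x=2\log s_{12}+\mu_n(\alpha_{12})$ shows that \eqref{eq:sharp} is necessary.
Theorem~\ref{th:exact} provides scales for which it is sufficient.

For part (ii), let $y=e^{-x/q}\ge1$. The integrand in \eqref{eq:J} is at most
$ye^{-y}$, and it is at least $2ye^{-2y}$ on the interval where $S(u)\le q\log2$.
Hence, as $x\to-\infty$, the function $-\log h_{\infty,\alpha}(x)$ lies between
positive multiples of $\exp(|x|\alpha/(2-\alpha))$. If, say,
$\alpha_{11}>\alpha_{12}$, it follows that
\[
 h_{\infty,\alpha_{11}}(x-2\log s_{11})\big/
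 h_{\infty,\alpha_{12}}(x-2\log s_{12})^2\longrightarrow0 .
\]
Since $h_{\infty,\alpha_{22}}$ is bounded, \eqref{eq:spec} forces $\rho_{12}=0$.

The inequalities in Corollary~\ref{cor:sim} follow from Corollary~\ref{cor:biv}
and the monotonicity of $M_n$. For equality, apply Theorem~\ref{th:exact} with
$\alpha_{ij}=\max\{\alpha_{ii},\alpha_{jj}\}$ and
$\rho_{ij}=\sqrt{M_n(\alpha_{ii})M_n(\alpha_{jj})}/M_n(\alpha_{ij})$. The matrix
there is then positive semidefinite of rank one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:closed}]
Substituting $T_\alpha=a(\alpha)e^x$, we obtain
\begin{equation}\label{eq:B}
\begin{aligned}
 B_{ij}(r)&:=w(\alpha_{ij})\,\ell_{ij}^{-n/2}\exp\bigl(-(s_{ij}r)^{\alpha_{ij}}\bigr)\\
 &=\int_{\R}w(\alpha_{ij})h_{\infty,\alpha_{ij}}\bigl(x+\log a(\alpha_{ij})\bigr)
 \cdot\ell_{ij}^{-n/2}\exp(-e^xr^2/\ell_{ij})\,dx .
\end{aligned}
\end{equation}
The first factor of the integrand forms a positive semidefinite matrix by
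Lemmas~\ref{lem:explicit} and~\ref{lem:ultra}. The second is valid in $\R^n$,
because its spectral density is a positive multiple of
$[\exp(-\ell_{ij}e^{-x}u^2/4)]$. So $[B_{ij}]$ is valid in $\R^n$, and so is its
entrywise product with $[\rho_{ij}\ell_{ij}^{n/2}/w(\alpha_{ij})]$. Under
\eqref{eq:rule} the latter matrix equals $[R_{ij}c_ic_j]$ with
$c_i=\ell_{ii}^{n/4}w(\alpha_{ii})^{-1/2}$. For the pair
$(\exp\mu_\infty,1/M_\infty)$, use Theorem~\ref{th:nest} in place of
Lemma~\ref{lem:explicit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:moment}]
We have $f_{n,\alpha}(u)=\E[(4\pi T_\alpha)^{-n/2}\exp(-u^2/(4T_\alpha))]$. Reweight
the law of $T_\alpha$ in proportion to $T_\alpha^{-n/2}$, and let $W_\alpha$ be
$1/T_\alpha$ under the new law, divided by its mean. By the moment formula for
$T_\alpha$, the spectral density $f_{ij}$ of $\psi_{ij}$ satisfies
\[
 f_{ij}(0)=\frac{\Gamma(1+n/\alpha_{ij})\,s_{ij}^{-n}}{(4\pi)^{n/2}\Gamma(1+n/2)},\qquad
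 \frac{f_{ij}(u)}{f_{ij}(0)}=\E\exp\Bigl(-\frac{u^2}{2n}\,d_{ij}W_{\alpha_{ij}}\Bigr).
\]
Necessity follows at $u=0$.

The reweighting preserves the independence in \eqref{eq:sub}. Therefore
$W_{\alpha_{ii}}\overset{d}{=}W_{\alpha^*}Y_i$ with $\E Y_i=1$, and Jensen's
inequality gives $\E\exp(-tW_{\alpha_{ii}})\ge\E\exp(-tW_{\alpha^*})$ for $t\ge0$.
Thus $[f_{ij}(u)/f_{ij}(0)]$ is the sum of a nonnegative diagonal matrix and the
positive semidefinite matrix $[\E\exp(-u^2d_{ij}W_{\alpha^*}/(2n))]$. Entrywise
multiplication by $[\rho_{ij}f_{ij}(0)]$ proves sufficiency.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:analytic}]
By assumption there is a centred Gaussian family $Z_\omega(x)$, $\omega\in\Omega$,
$x\in\R$, with unit variances and the given correlations. Fix $\omega_0\in\Omega$
and $\mathbf e\in\R^k$, and let $Y(t)=Z_{\omega_0+t\mathbf e}(0)$. The covariance
function of $Y$ is analytic near $(0,0)$. So $Y$ has mean square derivatives of all
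orders, and $(\E\,Y^{(j)}(0)^2)^{1/2}\le A\,j!\,\delta^{-j}$ for some $A,\delta>0$.

Write $\rho(t),s(t),\alpha(t)$ for the values at $(\omega_0+t\mathbf e,\omega_0)$.
After decreasing $\delta$, the functions $\rho$, $\log s$ and $\alpha$ are
holomorphic for $|t|<\delta$, with $\rho\ne0$ and $\operatorname{Re}\alpha>0$. For
every $r>0$ the function
\[
 K_r(t)=\operatorname{cov}\bigl(Y(t),Z_{\omega_0}(r)\bigr)
 =\rho(t)\exp\bigl(-e^{\alpha(t)(\log r+\log s(t))}\bigr)
\]
extends holomorphically to this disc. The Cauchy--Schwarz inequality gives
$|K_r^{(j)}(0)|\le A\,j!\,\delta^{-j}$. Hence $|K_r(t)|\le2A$ for $|t|\le\delta/2$,
uniformly in $r$.

If $\alpha(t)$ were not real at such a point $t$, the inner exponential would
spiral to infinity as $r\to\infty$ and take arbitrarily large negative values. Then
$K_r(t)$ would be unbounded. So the holomorphic function $\alpha(t)$ is real on a
disc, and therefore constant. As $\mathbf e$ is arbitrary and $\Omega$ is connected,
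$\alpha(\cdot,\omega_0)$ is constant for each $\omega_0$. By symmetry, $\alpha$ is
constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cauchy} and Remark \ref{rem:ns}]
The gamma integral gives
\[
 \bigl(1+(sr)^\alpha\bigr)^{-\beta/\alpha}=\frac{\alpha}{\Gamma(\beta/\alpha)}
 \int_0^\infty v^{\beta-1}e^{-v^\alpha}e^{-(vsr)^\alpha}\,dv .
\]
With $B_{ij}$ from \eqref{eq:B} and $\psi_{ij}$ from \eqref{eq:cauchy}, it follows
that
\[
 \tilde w(\alpha_{ij},\beta_{ij})\,\ell_{ij}^{-n/2}\psi_{ij}(r)=\int_0^\infty
 v^{\beta_{ij}-1}\cdot\alpha_{ij}^{-1/e}\exp(-v^{\alpha_{ij}})\cdot B_{ij}(vr)\,dv .
\]
The matrix $[v^{\beta_{ij}-1}]$ is positive semidefinite of rank one. The
logarithmic derivative of $\alpha^{-1/e}\exp(-v^\alpha)$ in $\alpha$ is
$-(e^{-1}+y\log y)/\alpha\le0$, where $y=v^\alpha$. So Lemma~\ref{lem:ultra} applies
to the second factor. The third factor is valid in $\R^n$ by the proof of
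Theorem~\ref{th:closed}, and we conclude as in that proof.

For the remark, take finitely many locations and use them as the indices $i,j$.
The maxima of $\alpha(\cdot)$ form an ultrametric matrix. In \eqref{eq:B}, replace
the Gaussian factor by
$(\det\Sigma)^{-1/2}\exp(-e^x(\mathbf x-\mathbf y)^T\Sigma^{-1}(\mathbf x-\mathbf y))$,
which is a positive definite kernel by Paciorek and Schervish \cite{PS}. The rest
of both proofs is unchanged.
\end{proof}

\end{document}
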